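# A reflection bootstrap for confidence intervals in monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom and Jongbloed proved that a smoothed bootstrap gives asymptotically exact pointwise confidence intervals for a monotone regression function. Their theorem needs a bandwidth, two derivatives, a positive slope and sub-Gaussian errors. We obtain exact asymptotic coverage from a percentile bootstrap that only reflects pairs of observations. It uses no bandwidth, variance estimate or table, and it is valid uniformly over classes of locally antisymmetric functions of arbitrary roughness or flatness. No consistent bootstrap has this uniformity. Under the conditions of Groeneboom and Jongbloed the coverage error is $O(n^{-1/3})$ up to logarithms, and it is $O(n^{-2/3})$ for normal and other regular symmetric errors.

## 1. Introduction

A monotone regression function can be estimated without any tuning parameter, and it is natural to ask the same of the accompanying bootstrap intervals. Let $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ consist of i.i.d. pairs with
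$$Y_i=f_0(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0,$$
where $f_0:[0,1]\to\mathbb R$ is nondecreasing. Fix $t_0\in(0,1)$. Throughout, $X_i$ has a density $g$ that is continuous and positive at $t_0$. The conditional variance of $\varepsilon_i$ is continuous at $t_0$, with value $\sigma_0^2>0$, and the conditional laws of $\varepsilon_i^2$ given $X_i=x$ are uniformly integrable. For errors independent of the $X_i$, this just means a finite positive variance.

We number the design points outward from $t_0$,
$$x_{-n_-}<\dots<x_{-1}<t_0<x_1<\dots<x_{n_+},$$
and write $y=(y_k)$ for the corresponding responses. The values $\hat y_k$ of the monotone least squares estimator (LSE) are the slopes of the greatest convex minorant of the cusum diagram with points $(\pm j,S^\pm(j))$, where
$$S^\pm(j)=\pm\sum_{k=1}^j y_{\pm k},\qquad 0\le j\le n_\pm; \tag{1.1}$$
see Lemma 2.1 of [8]. Least squares does not determine the estimator between design points, and we take
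$$\hat f_n(t_0)=T(y):=\tfrac12(\hat y_{-1}+\hat y_1).$$

Groeneboom and Jongbloed [9] showed that the credible intervals of [6] behave like percentile bootstrap intervals, whose level has to be corrected. They then resampled residuals from a kernel smoothed LSE $\tilde f_{nh}$ and proved, for the resulting bootstrap LSE $\hat f_n^*$, that
$$\mathbb P\Bigl\{\mathbb P\bigl(\hat f_n^*(t_0)-\tilde f_{nh}(t_0)\le \hat f_n(t_0)-f_0(t_0)\bigm|D_n\bigr)\le z\Bigr\}\longrightarrow z \tag{1.2}$$
(Corollary 4.1 and Theorems 4.2 and 4.3 of [9]). So their smoothed intervals are asymptotically exact. They assume a bandwidth $h\asymp n^{-1/5}$, a smooth design density, homoscedastic sub-Gaussian errors, $f_0'(t_0)>0$ and a continuous nonzero second derivative. This is the result we improve.

Several other methods are available. The reshaped bootstrap of [4] is consistent at points of unknown integer order of flatness, given an upper bound on the order and a step size for numerical differentiation. A bootstrap based on generative models is studied in [15]. Likelihood ratio intervals [1] and the pivotal intervals of [7] need no bandwidth, but their exact critical values depend on the order of flatness. Han and Kato [10] showed that Chernoff's approximation, with the true scale constant, has error $O(n^{-1/3})$ up to logarithms.

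Closest to our work is [14]. There the symmetry of the limit law of the LSE is used to justify the HulC [13], which splits the sample into batches and reports the range of the batch estimates. The rescaled regression functions are assumed to converge to a limit satisfying a growth condition, which allows every finite order of flatness. The coverage error of the HulC is quadratic in the median bias, so that [10] yields the bound $O(n^{-2/3})$ for it, up to logarithms. The HulC does not calibrate the full-sample LSE, however, and the number of batches depends on the level.

In Section 2 we use symmetry directly for resampling. A random half of the pairs $(y_{-k},y_k)$ is reflected about a level $a$, and the bootstrap value $\theta^*$ is the level for which this leaves $\hat f_n(t_0)$ unchanged. In Section 3 we prove the analogue of (1.2),
$$\mathbb P\bigl\{\mathbb P\bigl(\theta^*\le f_0(t_0)\bigm|D_n\bigr)\le z\bigr\}\longrightarrow z .$$
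It holds uniformly over classes of functions whose increments to the left and right of $t_0$ asymptotically agree. We assume neither derivatives nor a limiting local shape.

Section 4 treats the coverage error. Under the conditions of [9] it is $O(n^{-1/3})$ up to logarithms, as in [10], but now with all constants unknown. If the errors have a symmetric density with finite Fisher information, it is $O(n^{-2/3})$, without logarithms and uniformly in the level. For skewed errors with a bounded density, binning gives nearly the same rate. In Section 5 we show that consistent bootstraps cannot have the uniformity of Section 3, and that no method of the usual accuracy can have it once a fixed amount of asymmetry is allowed.

## 2. The reflection bootstrap

Let $N=\min(n_-,n_+)$. We ignore the event $N=0$, which has exponentially small probability. For signs $\eta=(\eta_1,\dots,\eta_N)$ and $a\in\mathbb R$, define
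$$y^{\eta,a}_k=\begin{cases}2a-y_{-k},&\text{if } |k|\le N\text{ and }\eta_{|k|}=-1,\\ y_k,&\text{otherwise.}\end{cases}$$
The functional $T$ is continuous, nondecreasing in each coordinate, and equivariant under shifts and positive changes of scale. Hence $a\mapsto T(y^{\eta,a})$ is continuous and nondecreasing. For independent uniform signs, the bootstrap value is
$$\theta^*=\inf\{a:T(y^{\eta,a})\ge T(y)\}\in[-\infty,\infty].$$

To construct an interval, draw $B$ independent sign vectors $\eta^1,\dots,\eta^B$. To break ties, also draw independent uniform variables $U_0,\dots,U_B$ on $[0,1]$. With $\succ$ denoting lexicographic order, put
$$R(a)=\sum_{b=1}^B 1\bigl\{(T(y^{\eta^b,a}),U_b)\succ(T(y),U_0)\bigr\}.$$
For an integer $1\le r\le B/2$ and $\alpha=2r/(B+1)$, the confidence interval is
$$\mathrm{CI}_n=\{a:r\le R(a)\le B-r\}. \tag{2.1}$$
The $b$th term of $R$ jumps from $0$ to $1$ at a point $\theta_b\in[-\infty,\infty]$. If finite, $\theta_b$ is the smallest or the largest solution of $T(y^{\eta^b,a})=T(y)$. So (2.1) is a percentile interval, running from the $r$th smallest to the $r$th largest $\theta_b$. For level $95\%$ one can take $B=999$ and $r=25$.

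By equivariance we assume $f_0(t_0)=0$ in all proofs. We write $y_k=\mu_k+\varepsilon_k$ with $\mu_k=f_0(x_k)$, and put $\eta^0\equiv1$. A reflection interchanges an increment of $S^+$ and an increment of $S^-$. Indeed, for $k\le N$, the $k$th increment of $S^\pm$ for the data $y^{\eta,a}-a$ is
$$\nu_k^\pm+\xi_k\pm\eta_k(\zeta_k-a), \tag{2.2}$$
where
$$\xi_k=\tfrac12(\varepsilon_k-\varepsilon_{-k}),\quad \zeta_k=\tfrac12(\varepsilon_k+\varepsilon_{-k}),\quad \nu_k^\pm=\tfrac12(\mu_k-\mu_{-k})\pm\tfrac12\eta_k(\mu_k+\mu_{-k}).$$
Note that $\nu_k^\pm\in\{\mu_k,|\mu_{-k}|\}$. Thus the unknown drift stays in the resampled data and need not be estimated.

Suppose that, given the design, each pair $(y_k,-y_{-k})$ is exchangeable. Then the law of $y$ is invariant under the group of maps $y\mapsto y^{\eta,0}$. So $y^{\eta^0,0},\dots,y^{\eta^B,0}$ are exchangeable, and $R(0)$ is exactly uniform on $\{0,\dots,B\}$. This is the classical sign-change argument, and its use for percentile intervals goes back to Hartigan [11]. Randomization under approximate symmetry is studied in [3], and bootstrap validity with a random limit law in [5]. Pairs are swapped in [12] for a different problem, testing conditional independence under monotonicity.

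We use the switch relation [8] in the following form. For a diagram (1.1), define
$$M^\pm(x)=\min_{j\ge0}\{S^\pm(j)\mp xj\},\qquad H(x)=M^-(x)-M^+(x). \tag{2.3}$$
The function $H$ is continuous and nondecreasing. If $H(x)>0$, the diagram minus the line of slope $x$ has all its minimizers at positive abscissae. If $H(x)<0$, they are all negative. Therefore
$$H(x)>0\ \Rightarrow\ \hat y_{-1}\le\hat y_1<x,\qquad H(x)<0\ \Rightarrow\ x<\hat y_{-1}\le\hat y_1. \tag{2.4}$$
In particular, $H(T(y))=0$.

## 3. Exact asymptotic coverage without smoothing

For a nondecreasing $f$ and $0<s\le s_0:=\min(t_0,1-t_0)$, let $\phi_f^\pm(s)=|f(t_0\pm s)-f(t_0)|$. We call a class $\mathcal F$ of nondecreasing functions *balanced at $t_0$* if it satisfies two conditions. First,
$$\inf_{f\in\mathcal F}\phi_f^\pm(s)>0\ \text{ for each } s,\qquad \lim_{s\downarrow0}\sup_{f\in\mathcal F}\phi_f^\pm(s)=0. \tag{3.1}$$
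Second, for every $\lambda>1$ there is an $s_\lambda>0$ such that
$$\phi_f^\pm(s)\le\lambda\,\phi_f^\mp(\lambda s),\qquad f\in\mathcal F,\ 0<s\le s_\lambda. \tag{3.2}$$

Condition (3.2) holds if $\phi_f^+(s)/\phi_f^-(s)\to1$ uniformly. So any single function with $f'(t_0)>0$ is balanced. With $s=t-t_0$, so are functions whose increments behave near $t_0$ like
$$\operatorname{sgn}(s)|s|^\beta\ \ (\beta>0),\qquad \operatorname{sgn}(s)e^{-1/|s|},\qquad \frac{\operatorname{sgn}(s)}{\log(1/|s|)},\qquad s\,(2+\sin\log|s|).$$
The class $\{cs+s^3:0\le c\le1\}$, over which the convergence rate of the LSE varies, is also balanced.

**Theorem 3.1.** *Let $\mathcal F$ be balanced at $t_0$, and fix $B$, $r$ and the law of $(X_i,\varepsilon_i)$. As $n\to\infty$, the following hold uniformly in $f_0\in\mathcal F$.*

*(i) For $z\in(0,1)$,*
$$\mathbb P\bigl\{\mathbb P(\theta^*\le f_0(t_0)\mid D_n)\le z\bigr\}\to z.$$

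*(ii) $R(f_0(t_0))$ is asymptotically uniform on $\{0,\dots,B\}$. In particular,*
$$\mathbb P\{f_0(t_0)\in \mathrm{CI}_n\}\to1-\alpha.$$

*(iii) Uniformly in $x\ge0$,*
$$\mathbb P\bigl\{\mathrm{CI}_n\not\subset[\hat f_n(t_0)-x,\hat f_n(t_0)+x]\bigr\}\le\frac2\alpha\,\mathbb P\bigl\{|\hat f_n(t_0)-f_0(t_0)|>x\bigr\}+o(1).$$

By (iii), the interval shrinks at the rate of the LSE, whatever that rate is. For example, its length is $O_p(n^{-1/3})$ if $f_0'(t_0)>0$.

The theorem rests on the following lemma for triangular arrays. The marginal limit $Z_0$ is of the type found in [16] and [14]. What we need is the joint limit.

**Lemma 3.1.** *Let $y_k=\mu_k+\varepsilon_k$, where the $\mu_k$ are nonrandom and nondecreasing with $\mu_{-1}\le0\le\mu_1$, and the $\varepsilon_k$ are independent and centered with uniformly integrable squares. Let $K=K_n\to\infty$ satisfy $N/K\to\infty$ and $\sqrt K|\mu_{\pm N}|\to\infty$. Assume that $\mathbb E\varepsilon_k^2\to\sigma_0^2$ uniformly in $|k|\le tK$, for each $t$. Assume also that*
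$$\sqrt K\,|\mu_{\pm\lceil Kt\rceil}|\to\psi(t)$$
*on a dense set of $t>0$, where $\psi:(0,\infty)\to[0,\infty]$ is nondecreasing, finite near zero and not identically zero.*

*Then there are exchangeable, almost surely distinct variables $Z_0,\dots,Z_B$ with continuous distribution function such that*
$$\sqrt K\,T(y)\xrightarrow{\mathcal D}Z_0,\qquad \sqrt K\,T\bigl(y^{\eta^b,u/\sqrt K}\bigr)\xrightarrow{\mathcal D}u+Z_b,$$
*jointly for $1\le b\le B$ and finitely many $u\in\mathbb R$. Their joint law depends only on $\psi$ and $\sigma_0$.*

*Proof.* We first construct the limit. Let $V,V_0,\dots,V_B$ be independent Brownian motions with variance $\sigma_0^2/2$ per unit time. Put $\Psi(t)=\int_0^t\psi$ and $\bar\psi=\sup\psi$. For $|x|<\bar\psi$, define
$$M_b^\pm(x)=\inf_{t\ge0}\bigl\{\Psi(t)+V(t)\pm(V_b(t)-xt)\bigr\},\qquad H_b=M_b^--M_b^+ .$$
Almost surely, for all these $x$, the function in braces is lower semicontinuous and tends to infinity. It takes negative values near zero, because $\Psi(t)=O(t)$ there. So the infimum is attained, and only at positive $t$. It follows that $H_b$ is strictly increasing. It is continuous because the $M_b^\pm$ are finite and concave.

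Moreover, $H_b(x)\to\pm\infty$ as $x\to\pm\bar\psi$. This is clear if $\bar\psi=\infty$. Otherwise it follows from $\Psi(t)\le\bar\psi t$ and $\inf(V\pm V_b)=-\infty$. Let $Z_b$ be the unique zero of $H_b$.

Write $V_b(t)=V_b(1)(t\wedge1)+\bar V_b(t)$, where $\bar V_b$ is independent of $V_b(1)$. For almost all $(V,\bar V_b)$ and every $x$, positivity of the minimizers shows that $H_b(x)$ is strictly decreasing in $V_b(1)$. Hence the conditional law of $Z_b$ given $V$ has no atoms. The $Z_b$ are i.i.d. given $V$, so they are exchangeable and almost surely distinct.

Now consider the diagram of $y^{\eta^b,a}-a$, where $a=u/\sqrt K$ and $u=0$ if $b=0$. Its increments for $k\le N$ are given by (2.2). For $k>N$ they are $\nu_k^\pm\pm\varepsilon_{\pm k}$, with $\nu_k^\pm:=\pm(\mu_{\pm k}-a)$. We call $\nu_k^\pm$ the drift and the remainder the noise. The noise terms are independent over $k$ and centered, with bounded variances.

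The vectors $(\xi_k,\eta_k^0\zeta_k,\dots,\eta_k^B\zeta_k)$ have covariance matrices tending to $\sigma_0^2/2$ times the identity, uniformly in $k\le tK$. By the Lindeberg invariance principle, their sums over $k\le Kt$, divided by $\sqrt K$, converge to $(V,V_0,\dots,V_B)$. The terms $a\eta_k^b$ contribute $o_p(1)$.

Let $\tau=\sup\{t:\psi(t)<\infty\}$. Whatever the signs, the nondecreasing functions $K^{-1/2}\sum_{k\le Kt}\nu_k^\pm$ converge to $\Psi$ locally uniformly on $[0,\tau)$, and to infinity for $t>\tau$. Since $\Psi$ is left-continuous, the minima over $j\le t_2K$ of $K^{-1/2}S^\pm(j)\mp xj/K$ converge jointly to the corresponding infima over $[0,t_2]$, for each $t_2$.

To remove the restriction on $j$, fix $|x|<\bar\psi$. There are $t_1,\gamma>0$ such that, for large $n$, $\sqrt K\nu_k^\pm\ge|x|+2\gamma$ for all $k\ge t_1K$. This includes $k>N$. By the Hájek–Rényi inequality, the noise sums are bounded in absolute value by $\gamma j/\sqrt K$ for all $j\ge t_2K$, except with probability $O(1/t_2)$. When they are, and $t_2$ is large, the expression being minimized is positive for $j\ge t_2K$, whereas it vanishes at $j=0$. Thus
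$$K^{-1/2}H(x/\sqrt K)\xrightarrow{\mathcal D}H_b(x),$$
jointly in finitely many $(b,u,x)$. We have $\{H_b(x)>0\}=\{Z_b<x\}$ and $\mathbb P\{H_b(x)=0\}=0$. So (2.4) gives the joint convergence of $\sqrt K\,T(y^{\eta^b,a}-a)$ to $Z_b$. ∎

**Remark 3.1.** Since (2.4) applies to both $\hat y_{-1}$ and $\hat y_1$, the proof also gives $\hat y_1-\hat y_{-1}=o_p(K^{-1/2})$. So our LSE is asymptotically equivalent to the left-continuous version used in [9].

*Proof of Theorem 3.1.* Take any sequence $f_n\in\mathcal F$, shifted so that $f_n(t_0)=0$. It suffices to show that every subsequence has a further subsequence along which the assertions hold. Define
$$h_n=\sup\{s\le s_0:\sqrt{ns}\,\phi_{f_n}^+(s)\le1\},\qquad \psi_n^\pm(t)=\sqrt{nh_n}\,\phi_{f_n}^\pm(h_nt).$$
By (3.1), $h_n\to0$ and $nh_n\to\infty$. Also, $\psi_n^+(t)\le t^{-1/2}$ for $t<1$, and eventually $\psi_n^+(t)\ge t^{-1/2}$ for $t>1$.

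By Helly's theorem, $\psi_n^+$ converges along a subsequence to a nondecreasing $[0,\infty]$-valued function $\psi_0$ at its continuity points. This limit is finite near zero and not identically zero. By (3.2), for each $\lambda>1$ we eventually have
$$\lambda^{-1}\psi_n^+(t/\lambda)\le\psi_n^-(t)\le\lambda\psi_n^+(\lambda t).$$
So $\psi_n^-$ has the same limit.

Put $K=g(t_0)nh_n$. The law of large numbers for binomial counts gives $|x_{\pm\lceil Kt\rceil}-t_0|/h_n\to t$ in probability. Along a further subsequence this holds almost surely on a countable dense set of continuity points of $\psi_0$. Almost surely, $N/n$ has a positive limit and $x_{\pm N}$ stay away from $t_0$, so that $\sqrt K|\mu_{\pm N}|\to\infty$ by (3.1). Lemma 3.1 therefore applies conditionally on the design, with $\psi=\sqrt{g(t_0)}\,\psi_0$.

Taking $u=0$, we see that $R(0)$ converges in law to $\#\{b:Z_b>Z_0\}$, which is uniform. This proves (ii). Next, for every $B$,
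$$\mathbb E\bigl[\mathbb P(\theta^*\le0\mid D_n)^B\bigr]=\mathbb P\{T(y^{\eta^b,0})\ge T(y),\ 1\le b\le B\}\to\frac1{B+1}.$$
These are the moments of the uniform law, which proves (i).

Finally, $T(y^{\eta^b,a})>T(y)$ implies $\theta_b\le a$, and the opposite strict inequality implies $\theta_b\ge a$. The lemma thus gives $\sqrt K\,(T(y),\theta_b)\xrightarrow{\mathcal D}(Z_0,Z_0-Z_b)$. So $\sqrt K|\theta_b-T(y)|$ and $\sqrt K|T(y)|$ have the same continuous limit law. On the event on the left of (iii), at least $r$ of the $\theta_b$ satisfy $|\theta_b-T(y)|>x$. Markov's inequality and $B/r\le2/\alpha$ give (iii). ∎

## 4. The coverage error

In this section the errors are independent of the $X_i$, and $\mathbb Ee^{s|\varepsilon_i|}<\infty$ for some $s>0$. We also assume, for some $c_0>0$ and $\beta\ge1$, that as $s\to0$,
$$f_0(t_0+s)=f_0(t_0)+c_0\operatorname{sgn}(s)|s|^\beta+O(|s|^{\beta+1}),\qquad g(t_0+s)=g(t_0)+O(|s|). \tag{4.1}$$
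Put $h=n^{-1/(2\beta+1)}$. The conditions of [9] imply these assumptions with $\beta=1$, so that $h=n^{-1/3}$. The interval (2.1) does not use $\beta$.

**Theorem 4.1.** *Under these assumptions, let $e_n=|\mathbb P\{f_0(t_0)\in\mathrm{CI}_n\}-(1-\alpha)|$.*

*(i) For fixed $B$, $e_n=O\bigl(h(\log n)^{\beta+5}\bigr)$.*

*(ii) If the errors have a symmetric density with finite Fisher information for location, then $e_n=O(h^2)$, uniformly in $B$ and $r$.*

*(iii) Let the errors have a bounded density. On each side of $t_0$, group the observations, going outward, into bins of $m=o(nh)$ observations, and discard an incomplete last bin. If $\mathrm{CI}_n$ is computed from the bin means, then $e_n=O(h^2+nh/m^2)$, uniformly in $B$ and $r$.*

**Remark 4.1.** For $\beta=1$ and about $n^{1/3}\log n$ bins, the number used in [6] and [9], part (iii) gives $O(n^{-2/3}\log^2n)$. Binning does not change the limit law of the rescaled end points: apply Lemma 3.1 to the bin sums divided by $\sqrt m$, with $K/m$ in place of $K$.

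Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. The three lemmas of this section are proved in the Appendix. The first concerns the design. Let
$$\Delta(L)=\sum_{k\le L\wedge N}(\mu_k+\mu_{-k})^2.$$

**Lemma 4.1.** *For $\lambda\ge1$, $\{\mathbb E\,\Delta(\lambda nh)^2\}^{1/2}\le C\lambda^{2\beta+3}h^2$. Moreover, there is a design event $\Omega_n$ with $\mathbb P(\Omega_n^c)=O(1/n)$ on which $N\ge cn$ and*
$$c(k/n)^\beta\le|\mu_{\pm k}|\le C(k/n)^\beta,\qquad \sqrt n\le k\le n_\pm .$$

Let $T_L$ denote $T$ computed from the coordinates with $|k|\le L$.

**Lemma 4.2.** *Let $z$ have independent coordinates, at least $K$ on each side, with $\mathbb Ez_{\pm k}=\pm\nu_k^\pm$. Suppose that*
$$0\le\sqrt K\nu_k^\pm\le C\quad(k\le K),\qquad \sqrt K\nu_k^\pm\ge ck/K\quad(k\ge K), \tag{4.2}$$
*and that $\log\mathbb Ee^{s(z_k-\mathbb Ez_k)}\le\sigma_0^2s^2$ for $s=\pm K^{-1/2}$. Then for $\lambda\ge1$, except with probability at most $\pi_\lambda:=C_1e^{-c_1\lambda}$,*
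$$|T(z)|\le\lambda/\sqrt K\quad\text{and}\quad T_L(z)=T(z)\ \text{ for all }L\ge\lambda K.$$
*The positive constants $c_1,C_1$ depend only on $c,C,\sigma_0$.*

We set $m=1$ in parts (i) and (ii), and $K=\lceil nh/m\rceil$ in all three parts. In part (iii), $y$ denotes the bin sums divided by $\sqrt m$; this rescaling does not change $R(0)$. The quantity $\Delta$ always refers to the unbinned data.

Since $nh^{2\beta+1}=1$, Lemma 4.1 shows that (4.2) holds on $\Omega_n$ for $z=y^{\eta,0}$, for every fixed $\eta$. The exponential moment condition holds because $K\to\infty$. So Lemma 4.2 applies to all these vectors, conditionally on a design in $\Omega_n$.

### 4.1. Second order accuracy

We compare the law of the data with its symmetrization, under which the coverage is exact. The linear term of the likelihood ratio then cancels, because the interval has equal tails.

*Proof of Theorem 4.1 (ii) and (iii).* Let $\rho=h^2$ in (ii) and $\rho=h^2+nh/m^2$ in (iii). We may assume $\rho\le1/2$. Put $\Lambda=\lceil A\log(1/\rho)\rceil$ for a large constant $A$. We condition on a design in $\Omega_n$. Since $\Lambda h\to0$, there are at least $\Lambda K$ pairs.

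Let $p_k$ be the density of $(y_k,-y_{-k})$ and $\check p_k$ that of $(-y_{-k},y_k)$. Let $\mathbb Q$ be obtained from $\mathbb P$ by replacing each $p_k$ by $(p_k+\check p_k)/2$, that is, by applying one extra independent random reflection. For the first $\lambda K$ pairs, $\lambda=1,\dots,\Lambda$, the likelihood ratio $d\mathbb P/d\mathbb Q$ is
$$\ell_\lambda=\prod_{k\le\lambda K}(1+w_k),\qquad w_k=\frac{p_k-\check p_k}{p_k+\check p_k}(y_k,-y_{-k}).$$
Under $\mathbb Q$ the $w_k$ are independent and centered. Write $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Since $d^2$ is subadditive over products,
$$\mathbb E_{\mathbb Q}w_k^2=\int\frac{(p_k-\check p_k)^2}{2(p_k+\check p_k)}\le d^2(p_k,\check p_k)\le2\,d^2\bigl(\mathcal L(y_k),\mathcal L(-y_{-k})\bigr).$$

In case (ii) the last two laws are shifts of one density, with Fisher information $I$. Their squared distance is therefore at most $I(\mu_k+\mu_{-k})^2/4$.

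In case (iii) we use the entropic Berry–Esseen theorem [2]: for i.i.d. variables with finite entropy and finite fourth moment, the standardized sum of $m$ terms has relative entropy $O(1/m)$ with respect to the standard normal law. Our errors satisfy these conditions, and relative entropy dominates $d^2$. Comparing both laws with normal laws, we bound their squared distance by $C/m+C(\mathbb Ey_k+\mathbb Ey_{-k})^2$. By the Cauchy–Schwarz inequality, the sum of the second terms over $k\le\lambda K$ is at most $C\Delta(\lambda Km)$.

In both cases, Lemma 4.1 shows that $\chi_\lambda:=\sum_{k\le\lambda K}\mathbb E_{\mathbb Q}w_k^2$, as a function of the design, satisfies
$$\{\mathbb E\,\chi_\lambda^21_{\Omega_n}\}^{1/2}\le C\lambda^{2\beta+3}\rho. \tag{4.3}$$
Assume for the moment that $\chi_\Lambda\le1$.

Let $R_\lambda$ be $R(0)$ computed with $T_{\lambda K}$ instead of $T$. Define
$$\varphi_\lambda=1\{r\le R_\lambda\le B-r\},\qquad\varphi_0=1-\alpha,\qquad\varphi=1\{0\in\mathrm{CI}_n\}.$$
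By the argument in Section 2, $R_\lambda$ is uniform under $\mathbb Q$. Hence $\mathbb E_{\mathbb Q}\varphi_\lambda=1-\alpha$.

Under either measure, Lemma 4.2 shows that truncation changes each of the $B+1$ statistics with probability at most $\pi_\lambda$. By Markov's inequality, $|R_\lambda-R(0)|\le\lfloor B\sqrt{\pi_\lambda}\rfloor$ except with probability $\pi_\lambda+\sqrt{\pi_\lambda}$. When this bound holds, $\varphi_\lambda\ne\varphi$ forces $R_\lambda$ into a fixed set of at most $4\lfloor B\sqrt{\pi_\lambda}\rfloor$ values. That has $\mathbb Q$-probability at most $4\sqrt{\pi_\lambda}$. Since $\mathbb E_{\mathbb Q}\ell_\lambda^2\le e^{\chi_\lambda}\le e$, it has $\mathbb P$-probability at most $2\sqrt e\,\pi_\lambda^{1/4}$. Consequently,
$$\mathbb P\{\varphi_\Lambda\ne\varphi\}\le Ce^{-c\Lambda},\qquad \mathbb E_{\mathbb Q}(\varphi_\lambda-\varphi_{\lambda-1})^2\le Ce^{-c\lambda}, \tag{4.4}$$
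with constants independent of $B$ and $r$.

Now reflect all pairs about zero and replace each $U_b$ by $1-U_b$. This map preserves $\mathbb Q$. It changes the sign of every $w_k$ and of every $T_{\lambda K}(y^{\eta^b,0})$. So it sends $R_\lambda$ to $B-R_\lambda$ and leaves $\varphi_\lambda$ unchanged. Therefore
$$\mathbb E_{\mathbb P}(\varphi_\lambda-\varphi_{\lambda-1})=\mathbb E_{\mathbb Q}\bigl[(\varphi_\lambda-\varphi_{\lambda-1})(\tilde\ell_\lambda-1)\bigr],$$
where
$$\tilde\ell_\lambda=\frac12\prod_{k\le\lambda K}(1+w_k)+\frac12\prod_{k\le\lambda K}(1-w_k).$$
The variable $\tilde\ell_\lambda-1$ is the sum of the products of the $w_k$ over nonempty index sets of even size. These products are orthogonal, so
$$\mathbb E_{\mathbb Q}(\tilde\ell_\lambda-1)^2\le\cosh\chi_\lambda-1\le\chi_\lambda^2.$$

We sum over $\lambda$, using (4.4) and the Cauchy–Schwarz inequality. For every design in $\Omega_n$ this gives
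$$|\mathbb E_{\mathbb P}\varphi-(1-\alpha)|\le C\sum_{\lambda=1}^\Lambda e^{-c\lambda}\chi_\lambda+Ce^{-c\Lambda}+1\{\chi_\Lambda>1\}.$$
Finally we average over the design. By (4.3), the first term contributes $O(\rho)$ and the third $O(\Lambda^{4\beta+6}\rho^2)=O(\rho)$. The second is $O(\rho)$ if $A$ is large, and $\mathbb P(\Omega_n^c)=O(\rho)$. ∎

### 4.2. General error distributions

For general errors we combine localization, Gaussian approximation and anti-concentration, a scheme used for the LSE itself in [10]. Here anti-concentration is needed conditionally on the part of the noise that all bootstrap samples share.

Let $\Lambda=\lceil A\log n\rceil$, with $A$ so large that $\pi_\Lambda\le1/n$, and let $L=\Lambda K$. Fix a design in $\Omega_n$, and let $V,V_0,\dots,V_B$ be as in the proof of Lemma 3.1. For $0\le j\le L$, define the Gaussian diagrams
$$\tilde S_b^\pm(j)=F(j)\pm V_b(j),\qquad F(j)=\tfrac12\sum_{k\le j}(\mu_k-\mu_{-k})+V(j).$$
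Write $\tilde T_b$, $\tilde M_b^\pm$ and $\tilde H_b$ for the associated values of $T$ and of the functions (2.3).

**Lemma 4.3.** *For $\delta\ge\log n$, let $\mathcal J_b=\{x:|x|\le\Lambda/\sqrt K,\ |\tilde H_b(x)|\le2\delta\}$. Then*
$$\mathbb P\{\mathcal J_0\cap\mathcal J_1\neq\emptyset\}\le C\delta K^{-1/2}(\log n)^{5/2}.$$

*Proof of Theorem 4.1 (i).* We use Zaitsev's multidimensional Komlós–Major–Tusnády theorem [17]. It applies to centered i.i.d. vectors with nonsingular covariance and a moment generating function that is finite near zero. Their first $L\le n$ partial sums can be coupled with a Brownian motion of the same covariance so that the maximal distance is at most $C\log n$, except with probability $O(1/n)$.

Apply this to the vectors $(\xi_k,\eta_k^0\zeta_k,\dots,\eta_k^B\zeta_k)$. By (2.2), outside the exceptional event, the diagram of $y^{\eta^b,0}$ differs from $\tilde S_b^\pm$ for $j\le L$ by at most
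$$\delta=C\log n+\sqrt{L\Delta(L)},$$
where we take $C\ge1$. The corresponding functions (2.3) differ by at most $2\delta$. Lemma 4.2 applies to the Gaussian diagrams as well. Since $H(T)=0$ for every diagram, both $T(y^{\eta^b,0})$ and $\tilde T_b$ belong to the interval $\mathcal J_b$ for all $b$, except with probability $O(1/n)$.

If, in addition, $\mathcal J_0$ is disjoint from all other $\mathcal J_b$, then $R(0)$ equals $\#\{b:(\tilde T_b,U_b)\succ(\tilde T_0,U_0)\}$. This count is uniform by exchangeability. By Lemma 4.3, the conditional coverage error is therefore at most $C\delta K^{-1/2}(\log n)^{5/2}$. Lemma 4.1 and $h\sqrt K\ge1$ give $\mathbb E\delta\le C\Lambda^{\beta+2}h\sqrt K$. Averaging over the design completes the proof. ∎

## 5. Limits to uniform exactness

The first part of the next theorem applies to every interval formed from the quantiles of a consistent estimate of the law of $n^{1/3}\{\hat f_n(t_0)-f_0(t_0)\}$. This includes the bootstrap methods of [9] and [4]. The second part applies to any method. In both parts the intervals may be randomized.

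**Theorem 5.1.** *Let the design be uniform, let the errors be standard normal and independent of the design, and let $\mathrm{CI}_n'$ be a sequence of confidence intervals.*

*(i) Let $f_0'(t_0)>0$. Suppose that, for some constant $z$, $\mathrm{CI}_n'$ lies within distance $zn^{-1/3}$ of $\hat f_n(t_0)$ with probability tending to one under $f_0$. Then there is a balanced class $\{f_n\}$ such that*
$$\mathbb P_{f_n}\{f_n(t_0)\in\mathrm{CI}_n'\}\to0.$$

*(ii) Let $0<\delta<1$. Suppose that the coverage of $\mathrm{CI}_n'$ tends to $1-\alpha$ uniformly over $\mathcal F_\delta=\{f\in C^1[0,1]:|f'-1|\le\delta\}$. Then, for $f_0(t)=t-t_0$ and every $u\in\mathbb R$,*
$$\mathbb P_{f_0}\{un^{-1/3}\in\mathrm{CI}_n'\}\to1-\alpha.$$
*In particular, if $\alpha<1/2$, the length of $\mathrm{CI}_n'$ is not $O_p(n^{-1/3})$.*

The class $\mathcal F_\delta$ satisfies (3.1), and it satisfies (3.2) for $\lambda^2\ge(1+\delta)/(1-\delta)$. So Theorem 3.1 cannot be extended, by any method, to all classes satisfying (3.1) and (3.2) for just one fixed $\lambda>1$.

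*Proof.* (i) For $\kappa\ge1$ and $s\ge0$, put
$$f_{n,\kappa}(t_0\pm s)=f_0\bigl(t_0\pm\max\{s,\min(\kappa^3s,\kappa n^{-1/3})\}\bigr).$$
For fixed $\kappa$, this function differs from $f_0$ by $O(n^{-1/3})$ on an interval of length $O(n^{-1/3})$. The likelihood ratio with respect to $f_0$ thus has bounded second moment. Hence the event in the hypothesis also has probability tending to one under $f_{n,\kappa}$. By a diagonal argument, the same holds under $f_n=f_{n,\kappa_n}$ for some $\kappa_n\to\infty$ with $\kappa_n\le\log n$.

The transformed value of $s$ is at least $s$, and it tends to zero with $s$, uniformly in $n$. Since $\phi_{f_0}^+/\phi_{f_0}^-\to1$, the $f_n$ with $n$ large form a balanced class. As in the proof of Theorem 3.1, Lemma 3.1 applies, now with
$$K=n^{2/3}/\kappa_n^2,\qquad \psi(t)=f_0'(t_0)\min(t,1).$$
So $n^{1/3}\hat f_n(t_0)/\kappa_n$ has a continuous limit law under $f_n$. Thus $n^{1/3}|\hat f_n(t_0)-f_n(t_0)|\to\infty$ in probability, which proves (i).

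(ii) For a compactly supported $w\in C^1(\mathbb R)$, let $q_n(w)$ be the probability that $un^{-1/3}\in\mathrm{CI}_n'$ when the regression function is
$$f_0(t)+n^{-1/3}w\bigl(n^{1/3}(t-t_0)\bigr).$$
Fix $\epsilon>0$. Choose two such functions with $w_0(0)=w_1(0)=u$, $|w_0'|\le\delta/2$ and $\|w_1\|_2\le\epsilon$. By hypothesis,
$$Q_n(\tau):=q_n\bigl(w_0+\tau(w_1-w_0)\bigr)\to1-\alpha$$
for all real $\tau$ near zero.

Let $v_\tau$ be the corresponding perturbation of $f_0$. The likelihood ratio with respect to $f_0$ is $\prod_i\exp\{v_\tau(X_i)\varepsilon_i-v_\tau(X_i)^2/2\}$. This formula extends $Q_n$ to an entire function with
$$|Q_n(\tau)|\le\bigl(\mathbb E\exp\{(\operatorname{Im}v_\tau(X_1))^2/2\}\bigr)^n=(1+O(1/n))^n,$$
locally uniformly in $\tau$. By Vitali's theorem, $q_n(w_1)=Q_n(1)\to1-\alpha$. By Pinsker's inequality, $|q_n(w_1)-q_n(0)|\le\epsilon/2$. Since $\epsilon$ is arbitrary, $q_n(0)\to1-\alpha$.

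So for every $u$ the interval contains both $0$ and $un^{-1/3}$ with probability at least $1-2\alpha-o(1)$. ∎

## 6. Concluding remarks

The percentile intervals in [9] need a correction, and the smoothed intervals there need a bandwidth. The reflection bootstrap needs neither. In the limit it conditions on the process $\Psi+V$, which carries the unknown local shape, and resamples only an independent Brownian motion. By Theorem 5.1, giving up bootstrap consistency is necessary for the uniformity obtained in this way.

Our results do not cover kinks or flat pieces of $f_0$. For skewed errors without binning we have proved only the bound in Theorem 4.1 (i), and we do not know whether $O(h^2)$ holds there too. We have not studied the finite sample behavior by simulation.

## Appendix

*Proof of Lemma 4.1.* Let $G$ be the distribution function of the $X_i$, and put $u(x)=|G(x)-G(t_0)|$. By (4.1) and monotonicity, uniformly on $[0,1]$,
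$$|f_0(x)|=c_0g(t_0)^{-\beta}u(x)^\beta+O\bigl(u(x)^{\beta+1}\bigr),\qquad |f_0(x)|\asymp u(x)^\beta .$$
For $k\le n_\pm$, the value $u(x_{\pm k})$ is the $k$th order statistic of the $n$ uniform variables $\pm\{G(X_i)-G(t_0)\}\bmod 1$. Such an order statistic lies in $[k/(2n),2k/n]$ except with probability $2e^{-ck}$. Together with a binomial tail bound for $n_\pm$, this gives $\Omega_n$.

The $L_p$ distance of this order statistic from $k/n$ is at most $C_p\sqrt k/n$. By the mean value theorem and Hölder's inequality,
$$\bigl\|(\mu_k+\mu_{-k})1\{k\le N\}\bigr\|_4\le C(k/n)^\beta\bigl(k^{-1/2}+k/n\bigr).$$
Minkowski's inequality now yields
$$\|\Delta(L)\|_2\le C\bigl\{(L/n)^{2\beta}+L(L/n)^{2\beta+2}\bigr\}.$$
Take $L=\lambda nh$, and use $h^{2\beta}\le h^2$ and $nh^{2\beta+3}=h^2$. ∎

*Proof of Lemma 4.2.* Let $W^\pm(j)=S^\pm(j)-\mathbb ES^\pm(j)$, and write $t=j/K$. For $s=\pm K^{-1/2}$, the processes $\exp\{sW^\pm(j)-\sigma_0^2t\}$ are supermartingales. So, except with probability $4e^{-v}$,
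$$|W^\pm(j)|\le\sqrt K(\sigma_0^2t+v)\quad\text{for all }j.$$
By (4.2), $\mathbb ES^\pm(j)\ge c\sqrt K(t^2-1)/2$ and $\mathbb ES^\pm(K)\le C\sqrt K$. If $v\ge1$ exceeds a suitable constant, it follows that
$$S^\pm(j)\ge\sqrt K(ct^2/4-2v)\ \text{ for all }j,\qquad S^\pm(K)\le2v\sqrt K.$$

Put $x_*=5v/\sqrt K$. Then $M^+(x_*)\le-3v\sqrt K<M^-(x_*)$, so $H(x_*)>0$. Similarly, $H(-x_*)<0$. By (2.4), $\hat z_{\pm1}\in(-x_*,x_*)$. The same is true for the diagram truncated at any $L\ge K$.

Let $C_2=\max(5,28/c)$. For $|x|\le x_*$ and $t>C_2v$,
$$S^\pm(j)\mp xj\ge\sqrt K(ct^2/4-2v-5vt)>0.$$
So if $L\ge C_2vK$, the full and the truncated diagram have the same minimizers after subtraction of any line of slope $x\in[-x_*,x_*]$. These minimizers determine whether $\hat z_{\pm1}\le x$. Hence both diagrams give the same $\hat z_{\pm1}$. Take $v=\lambda/C_2$, and enlarge $C_1$ to cover small $\lambda$. ∎

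*Proof of Lemma 4.3.* Given $V$, the sets $\mathcal J_0$ and $\mathcal J_1$ are i.i.d. closed intervals, possibly empty. If they meet, one contains the left end point of the other. Therefore
$$\mathbb P\{\mathcal J_0\cap\mathcal J_1\ne\emptyset\mid V\}\le2\sup_{|x|\le\Lambda/\sqrt K}\mathbb P\{x\in\mathcal J_1\mid V\}. \tag{A.1}$$
Let $\omega=\Lambda^{3/2}$. For these $x$ and $j\le L$ we have $|x|j\le\omega\sqrt j$. Except with probability $O(1/n)$, also $|V(j)|\le\omega\sqrt j$ for all $j\le L$, and likewise for $V_1$. Fix $x$ and a path $V$ satisfying this bound. Put $\Gamma=-\min_{0\le j\le L}F(j)$, and suppose that $\Gamma\ge2\delta$.

Evaluating both minima at a minimizer of $F$ gives $\tilde M_1^+(x)+\tilde M_1^-(x)\le-2\Gamma$. So $x\in\mathcal J_1$ implies
$$\tilde M_1^-(x)\le-\Gamma+\delta\le-\Gamma/2.$$
If $V_1$ satisfies its bound, then $F(j)-V_1(j)+xj\ge-3\omega\sqrt j$. In that case $\tilde M_1^-(x)$ is attained at some $j\ge j_0:=\lceil(\Gamma/(6\omega))^2\rceil$.

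Write
$$V_1(j)=\gamma\,\frac{j\wedge j_0}{\sqrt{j_0}}+\bar V_1(j),$$
where $\gamma=V_1(j_0)/\sqrt{j_0}$ is $N(0,\sigma_0^2/2)$ and independent of $\bar V_1$. Fix $\bar V_1$. Consider the values of $\gamma$ for which $|\tilde H_1(x)|\le2\delta$ and $\tilde M_1^-(x)$ is attained at some $j\ge j_0$. Increasing such a value by $s$ lowers $\tilde M_1^-(x)$ by at least $s\sqrt{j_0}$ and does not lower $\tilde M_1^+(x)$. So these values form a set of diameter at most $4\delta/\sqrt{j_0}\le24\delta\omega/\Gamma$. It follows that
$$\mathbb P\{x\in\mathcal J_1\mid V\}\le C\min(1,\delta\omega/\Gamma)+O(1/n). \tag{A.2}$$
This bound is trivially true if $\Gamma<2\delta$.

It remains to bound the lower tail of $\Gamma$. By (4.2), $F(j)\le V(j)+Cj/\sqrt K$ for $j\le K$. By Brownian scaling, the minimum of $V(t)+Ct/\sqrt K$ over real $t\in[0,K]$ has a density bounded by $C/\sqrt K$. It differs from the minimum over the integers by at most $\log n$, except with probability $O(1/n)$. Thus $\mathbb P\{\Gamma\le u\}\le Cu/\sqrt K$ for $u\ge\log n$, and
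$$\mathbb E\min(1,\delta\omega/\Gamma)\le\int_0^1\min\Bigl(1,\frac{C\delta\omega}{s\sqrt K}\Bigr)\,ds\le\frac{C\delta\omega\log n}{\sqrt K}.$$
Combining this with (A.1) and (A.2) proves the lemma. ∎

## References

[1] Banerjee, M. (2007). Likelihood based inference for monotone response models. *Ann. Statist.* **35**, 931–956.

[2] Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2014). Berry–Esseen bounds in the entropic central limit theorem. *Probab. Theory Related Fields* **159**, 435–478.

[3] Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* **85**, 1013–1030.

[4] Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2024). Bootstrap-assisted inference for generalized Grenander-type estimators. *Ann. Statist.* **52**. arXiv:2303.13598.

[5] Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. *Econometrica* **88**, 2547–2574.

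[6] Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* **49**, 1011–1028.

[7] Deng, H., Han, Q. and Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* **49**. arXiv:2001.07064.

[8] Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints*. Cambridge University Press.

[9] Groeneboom, P. and Jongbloed, G. (2023). Credible intervals and bootstrap confidence intervals in monotone regression. arXiv:2307.16168.

[10] Han, Q. and Kato, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32**. arXiv:1910.09662.

[11] Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* **64**, 1303–1317.

[12] Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

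[13] Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. Ser. B* **86**, 586–622.

[14] Mallick, S., Sarkar, S. and Kuchibhotla, A. K. (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

[15] Tran, L., Ye, T., Ding, P. and Han, F. (2026). Generative modeling for the bootstrap. arXiv:2602.17052.

[16] Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* **9**, 443–448.

[17] Zaitsev, A. Yu. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Statist.* **2**, 41–108.
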